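# A sharp lag-time threshold for representing projected Markov processes by observable operator models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Prinz, and Noé showed that the observed dynamics of a reversible Markov process with $m$ slow modes is an $m$-dimensional observable operator model (OOM), provided that all other modes relax infinitely fast. We remove this idealization. Consider a continuous-time reversible process with at most $m$ relaxation rates below $\kappa$, observed at lag time $\tau$ through a channel with $N$ outputs and capacity at most $C$. If $\kappa\tau>C/4$, the equilibrium law of $T$ observations is within $\varepsilon$ in $\ell_1$ of an OOM of dimension polynomial in $m$, $T$, and $1/\varepsilon$. The exponent depends only on $\kappa\tau$, $C$, and $N$, and the OOM may assign small negative weights. Polynomially many independent equilibrium trajectories then suffice for estimation, regardless of computational cost. The constant $1/4$ is optimal: whenever $\kappa\tau<C/4$, there are an alphabet and models with $m=1$ for which both the dimension and the number of trajectories must be exponential in $T$. For partitions into $N$ cells, the worst-case threshold is $\kappa\tau=\frac14\ln N-O(\ln\ln N)$.

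## I. INTRODUCTION

A molecular system is usually seen through a coarse discretization or a noisy measurement. The observed process is then not Markovian, even if the underlying dynamics is. Projected Markov models (PMMs) describe this situation by keeping the state evolution and the observation model separate.[1,2]

The main theorem of Ref. 1 states that an "$m$-metastable" PMM is exactly an $m$-dimensional OOM. Here $m$-metastability means that the relaxation rates satisfy $\kappa_i=\infty$ for all $i>m$. Diffusion processes do not have this property. Ref. 1 suggests that $\tau>3/\kappa_{m+1}$ is enough in practice.

A small neglected eigenvalue does not by itself control the error in path probabilities. Each observation conditions the hidden state, and so excites the fast modes again. The question is whether relaxation removes this information faster than observation supplies it.

Here we determine the balance in the worst case. For an observation channel of capacity $C$, the critical lag time is

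$$\tau_c=\frac{C}{4\kappa_{m+1}}. \tag{1}$$

Above $\tau_c$, every continuous-time reversible PMM with finitely many outputs has an approximate OOM of polynomial dimension. No assumption is made on the size or smoothness of the eigenfunctions, the rank of their projections, or the mixing time. Below $\tau_c$, Brownian dynamics on a closed surface, with a suitable observation model, can require exponential dimension.

## II. PROJECTED MARKOV MODELS

a. *State evolution model*: Let $\{x_t\}_{t\ge0}$ be a Markov process on a Polish space $\Omega$, reversible with respect to a probability measure $\mu$. Densities are taken relative to $\mu$. They evolve under a strongly continuous self-adjoint Markov semigroup $P_t$ on $L^2(\mu)$.

We write $\kappa_{m+1}\ge\kappa$ if the spectral projection $\Pi$ of the negative generator onto $[0,\kappa)$ has rank at most $m$. In that case

$$\langle h,(I-P_t)h\rangle\ge(1-e^{-\kappa t})\left(\|h\|_2^2-\|\Pi h\|_2^2\right). \tag{2}$$

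The rest of the spectrum is arbitrary.

b. *Observation model*: At times $\tau,2\tau,\dots$ we observe symbols from a set $O$ of size $N\ge2$. Given the hidden path, they are independent, and state $x$ produces $y$ with probability $\chi_y(x)$. The capacity of this channel is

$$\operatorname{Cap}(\chi)=\inf_r\sup_x\sum_{y\in O}\chi_y(x)\ln\frac{\chi_y(x)}{r_y}\le\ln N, \tag{3}$$

where $r$ ranges over probability vectors. This is the minimax form of Shannon's capacity.[8]

For a word $w=y_1\dots y_k$, define

$$A_yf=\chi_yP_\tau f,\qquad A_w=A_{y_k}\cdots A_{y_1}.$$

If $x_0$ has density $f_0$, then $w$ has probability $p(w)=\int A_wf_0\,d\mu$. Equilibrium corresponds to $f_0=1$.

We denote by $\mathcal C(m,s,C,N)$ the class of all such PMMs with $\kappa_{m+1}\tau\ge s$ and $\operatorname{Cap}(\chi)\le C$.

## III. REPRESENTATION AND ESTIMATION ABOVE THE CRITICAL LAG TIME

### A. Observable operator models

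An OOM of dimension $D$ consists of a row vector $\boldsymbol\omega$, real $D\times D$ matrices $\boldsymbol\Xi^{(y)}$, and a column vector $\boldsymbol\sigma$.[3] It assigns to a word the weight

$$q(y_1\dots y_k)=\boldsymbol\omega\,\boldsymbol\Xi^{(y_1)}\cdots\boldsymbol\Xi^{(y_k)}\boldsymbol\sigma .$$

As with OOMs obtained by spectral learning, we do not require $q$ to be exactly nonnegative or normalized. An $\ell_1$ error of $\varepsilon$ bounds both the negative mass and the normalization error by $\varepsilon$. Our lower bounds hold for this larger class, and hence also for valid OOMs and hidden Markov models (HMMs).

### B. Converting projected Markov models with fast modes into observable operator models

We can now state the main result.

**Theorem 1.** *Let $s>C/4$. There is a constant $a=a(s,C,N)$ with the following property. For every PMM in $\mathcal C(m,s,C,N)$, every $T\ge1$, and every $\varepsilon\in(0,1)$, there are $\{\boldsymbol\Xi^{(y)}\}$ and $\boldsymbol\sigma$ of dimension*

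$$D\le(2mT/\varepsilon)^a$$

*such that, for each initial density $f_0\in L^2(\mu)$, a suitable $\boldsymbol\omega$ gives*

$$\sum_{w\in O^k}|p(w)-q(w)|\le\varepsilon\|f_0\|_2\qquad(1\le k\le T). \tag{4}$$

The proof is in Appendices A and B. It has three parts.

1. For $\alpha$ close to $1$, one lag of relaxation reduces the logarithm of the $L^\alpha$ norm of a concentrated density by about $4(\alpha-1)s$. One observation raises it by at most about $(\alpha-1)C$.
2. The same balance holds for matrix-valued densities. Applied to a rank-one matrix built from singular functions, it shows that only polynomially many functions of the initial state remain predictable after a block of logarithmic length.
3. These functions, together with the symbols of the current block, form the state of the OOM.

*Remark 1.* Direct spectral truncation gives

$$\sum_y\|\chi_yP_\tau(I-\Pi)f\|_2\le\sqrt N e^{-s}\|f\|_2 .$$

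This is a contraction only for $s>\frac12\ln N$. Theorem 1 needs only $s>\frac14\ln N$, and less for noisy observations.

*Remark 2.* When $\kappa_{m+1}=\infty$, the exact value $D=m$ of Ref. 1 is better than our bound. For finite $\kappa_{m+1}$, however large, polynomial growth cannot be avoided in general (Proposition 4).

### C. Learning projected Markov models

Theorem 1 bounds the statistical complexity of the whole class, although its hidden spaces are arbitrary.

**Theorem 2.** *Let $s>C/4$. There is a constant $a'=a'(s,C,N)$ such that, for all $m,T\ge1$ and $\varepsilon\in(0,1)$, some estimator learns the equilibrium law of $T$ observations of any PMM in $\mathcal C(m,s,C,N)$ with expected $\ell_1$ error at most $\varepsilon$. It uses at most $(2mT/\varepsilon)^{a'}$ independent equilibrium trajectories of length $T$, and it outputs the law of a PMM in the same class.*

The estimator is a minimum distance estimator (Appendix C). We make no claim about its running time.

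### D. Comparison with other modeling approaches

The representation in Ref. 1 and the spectral learning guarantees of Refs. 4–6 start from a model of finite rank. Anyszka[7] studies foundations for approximating processes of infinite rank, without dimension bounds. Error estimates for Markov state models[9] concern the discretized propagator and depend on how well the partition resolves the eigenfunctions.

Kontoyiannis and Meyn[10] approximate diffusions by finite HMMs under a Donsker–Varadhan drift condition. Sharan *et al.*[11] obtain an average one-step relative entropy error $I/\ell$ with memory length $\ell$, where $I$ is the mutual information between past and future. Neither result gives a polynomial bound for whole trajectories from $m$ and $\kappa_{m+1}$ alone.

Several ideas used here are known.

- The factor $4$ is that of the Stroock–Varopoulos inequality and of Ledrappier's inequality between entropy and the bottom of the spectrum.[12] The latter is an equality in hyperbolic space.
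- Decay in $L^\alpha$ under a spectral gap is studied in Ref. 13. Matrix versions of the Stroock–Varopoulos and Poincaré inequalities appear in Refs. 14 and 15.
- Replacing a spectral embedding by its normalized tensor square is an idea from the theory of threshold rank.[16]
- Competition between information and entropy production is familiar from data-rate theorems[17] and from tracking transitions on trees.[18,19] Van Handel[20] used random sceneries to construct counterexamples in filtering.

The new statements are the reduction to polynomial dimension down to the lag time (1), and the optimality of that lag time.

## IV. OPTIMALITY

**Theorem 3.** *Let $0<s<C/4$. There are $N$ and $c>0$ such that, for every sufficiently large $T$, a finite family $\mathcal F_T\subset\mathcal C(1,s,C,N)$ has the following properties in equilibrium.*

*(a) Every estimator of the law of $T$ observations that uses at most $e^{cT}$ independent trajectories of length $T$ has expected $\ell_1$ error at least $3/2$ for some member of $\mathcal F_T$.*

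*(b) For some member of $\mathcal F_T$, every OOM with $\sum_{w\in O^T}|p(w)-q(w)|\le1/4$ has dimension greater than $e^{cT}$.*

*The same conclusions hold with deterministic observation models, given by partitions into at most $N$ cells, whenever $N$ is sufficiently large and $0<s\le\frac14\ln N-\ln\ln N$.*

The models are constructed in Subsection V B, and the proof is in Appendix D. Above the threshold, the polynomial form of Theorem 1 is also necessary.

**Proposition 4.** *For all $s,C>0$ there are $N$, $c'>0$, and $\varepsilon_*\in(0,1)$ with the following property. For every sufficiently large $T$, some PMM in $\mathcal C(1,s,C,N)$ requires $D\ge\varepsilon^{-c'}$ to satisfy (4) in equilibrium with $\varepsilon=\varepsilon_*^T$.*

The proof is in Appendix E.

## V. APPLICATIONS

### A. Choice of the lag time

Suppose $\tau\ge3/\kappa_{m+1}$. Theorem 1 then applies to every observation model with $\ln N<12$, that is, with at most $162\,754$ outputs. In this range the rule of thumb of Ref. 1 is justified, provided the OOM dimension is allowed to exceed $m$.

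By Theorem 3, no fixed multiple of $1/\kappa_{m+1}$ works for all discretizations. For partitions into $N$ cells, the critical value of $\kappa_{m+1}\tau$ lies between $\frac14\ln N-\ln\ln N$ and $\frac14\ln N$ when $N$ is large.

### B. Brownian dynamics on hyperbolic surfaces

We use the following theorem of Magee, Puder, and van Handel.[23] Fix a closed hyperbolic surface and $\delta>0$. With probability tending to one as $n\to\infty$, a uniformly random $n$-sheeted cover has no Laplace eigenvalues below $1/4-\delta$ other than those of the base surface, counted with multiplicity.

Take as base the Bolza surface $\Gamma\backslash\mathbb H^2$, whose first nonzero eigenvalue exceeds $3$.[24] For all large $n$ we obtain a connected cover $\Gamma_n\backslash\mathbb H^2$ on which Brownian motion with generator $\Delta$ has $\kappa_2\ge1/4-\delta$.

Fix a bounded fundamental domain $\mathcal D$ for $\Gamma$. Its translates divide the cover into $n$ tiles of equilibrium probability $1/n$. Give each tile a label in $\{1,\dots,M\}$. With probability $\rho$ an observation reports the label of the current tile, and otherwise it reports a blank.

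Taking $r=(1-\rho,\rho/M,\dots,\rho/M)$ in (3) shows that the capacity is at most $\rho\ln M$. For $\rho=1$ the blank is omitted, and the observation model is a partition. The family $\mathcal F_T$ consists of all labelings of one cover, with $n$ exponential in $T$.

## VI. CONCLUSIONS

For continuous-time reversible dynamics with finitely many outputs, the condition $4\kappa_{m+1}\tau>C$ guarantees an approximate OOM of polynomial dimension and estimation from polynomially many equilibrium trajectories. The constant $4$ cannot be increased.

We have not treated the boundary case $4\kappa_{m+1}\tau=C$ or optimized the exponent $a$. We also leave open whether the approximating OOM can always be chosen nonnegative.

## APPENDIX A: RELAXATION VERSUS OBSERVATION

Rescale time so that $\tau=1$, and take $\kappa=s$ in (2). In Appendices A and B, constants depend only on $(s,C,N)$.

**Choice of parameters.** Fix $C_1\in(C,4s)$. Mix a nearly optimal vector in (3) with a small multiple of the uniform vector. This gives $r$ with $r_y\ge r_0$ for a constant $r_0\in(0,1/2]$, whose divergences in (3) stay a constant amount below $C_1$.

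Taylor expansion at $\alpha=1$ gives

$$\sum_yr_y^{1-\alpha}\chi_y^\alpha=1+(\alpha-1)\sum_y\chi_y\ln\frac{\chi_y}{r_y}+O\big((\alpha-1)^2\big).$$

The remainder is uniform, because $z^\alpha\ln^2z$ is bounded for $0\le z\le1/r_0$ and $1\le\alpha\le2$. We can therefore fix constants $\alpha\in(1,2]$ and $\eta\in(0,1)$ with

$$\sum_yr_y^{1-\alpha}\chi_y(x)^\alpha\le e^{(\alpha-1)C_1}\ \text{ for all }x,\qquad \alpha C_1<4s(1-\eta). \tag{A1}$$

Put

$$\alpha'=\frac{\alpha}{\alpha-1},\qquad \beta=\frac{4s}{\alpha'},\qquad \theta=e^{(\alpha-1)C_1-\beta(1-\eta)}<1 .$$

Let $\psi_1=1,\psi_2,\dots$ be an orthonormal basis of the range of $\Pi$, and let $W=(\sum_i\psi_i^2)^{1/2}$. Then $W\ge1$ and $\int W^2d\mu\le m$.

Operators act entrywise on matrix-valued functions, and $\|\cdot\|_2$ uses the Frobenius norm $\|\cdot\|_{\rm F}$. For a bounded function $F$ with values in the positive semidefinite $n\times n$ matrices, define

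$$\|F\|_\alpha^\alpha=\int\operatorname{tr}F^\alpha d\mu,\qquad \Theta(F)=\Big\|\int F^\alpha d\mu\Big\|_{\rm op},\qquad J(F)=\int W^{2/\alpha'}\operatorname{tr}F\,d\mu .$$

**Lemma A1.** *For $t>0$, the function $F_t=P_tF$ satisfies*

$$\frac d{dt}\|F_t\|_\alpha^\alpha\le-\beta(1-\eta)\|F_t\|_\alpha^\alpha+\frac{4\beta}\eta\,\Theta(F_t)^{1/\alpha'}J(F_t). \tag{A2}$$

*Proof.* The map $t\mapsto F_t$ is uniformly bounded, and it is continuously differentiable in $L^2$ for $t>0$. The convex functional $\|F\|_\alpha^\alpha$ has gradient $\alpha F^{\alpha-1}$, which is continuous in $L^2$ along this curve. Writing $F$ for $F_t$, the derivative in (A2) is therefore

$$-\alpha\lim_{h\downarrow0}h^{-1}\langle F^{\alpha-1},(I-P_h)F\rangle .$$

For $u,v\ge0$, the Cauchy–Schwarz inequality applied to $\int_v^uz^{\alpha/2-1}dz$ gives

$$(u^{\alpha-1}-v^{\alpha-1})(u-v)\ge\frac{4(\alpha-1)}{\alpha^2}(u^{\alpha/2}-v^{\alpha/2})^2 .$$

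The same inequality holds under the trace for positive semidefinite matrices $U,V$. Indeed, if $(u_i,e_i)$ and $(v_j,e'_j)$ are their eigenpairs, then for any functions $\phi,\psi$,

$$\operatorname{tr}\big[(\phi(U)-\phi(V))(\psi(U)-\psi(V))\big]=\sum_{i,j}(e_i\cdot e'_j)^2(\phi(u_i)-\phi(v_j))(\psi(u_i)-\psi(v_j)).$$

Apply this to $U=F(x_0)$ and $V=F(x_h)$ in equilibrium, and put $H=F^{\alpha/2}$. By reversibility,

$$\langle F^{\alpha-1},(I-P_h)F\rangle\ge\frac{4(\alpha-1)}{\alpha^2}\langle H,(I-P_h)H\rangle .$$

By (2), the derivative is at most $-\beta(\|H\|_2^2-\|\Pi H\|_2^2)$, where $\|H\|_2^2=\|F\|_\alpha^\alpha$.

It remains to bound $\Pi H$. We may assume $\Theta=\Theta(F)>0$. Set $\vartheta^2=2\Theta/\eta$, and let $E(x)$ project onto the eigenvectors of $H(x)$ with eigenvalue above $\vartheta W(x)$.

Each remaining eigenvalue $z$ of $F(x)$ satisfies $z^\alpha\le z(\vartheta W)^{2/\alpha'}$. Hence

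$$\|H(I-E)\|_2^2\le\vartheta^{2/\alpha'}J(F).$$

For the other part, take $G=\sum_i\psi_iM_i$ with symmetric $M_i$ and $\sum_i\|M_i\|_{\rm F}^2=1$. Since $W^2E\preceq H^2/\vartheta^2$,

$$\|EG\|_2^2\le\int W^2\sum_i\|EM_i\|_{\rm F}^2\,d\mu\le\vartheta^{-2}\sum_i\int\operatorname{tr}(M_iH^2M_i)\,d\mu\le\frac{\Theta}{\vartheta^2}=\frac\eta2 .$$

As $|\langle HE,G\rangle|\le\|H\|_2\|EG\|_2$, we get $\|\Pi(HE)\|_2^2\le\frac\eta2\|H\|_2^2$. Adding the two parts gives

$$\|\Pi H\|_2^2\le\eta\|H\|_2^2+2(2\Theta/\eta)^{1/\alpha'}J(F),$$

and (A2) follows. ∎

For a word $w$, put $b_w=A_w1$, $\nu_w=\int b_w\,d\mu$, and $r_w=\prod_ir_{y_i}$. In equilibrium, the first $L$ symbols $w$ and the state $x_L$ have joint law $b_w(x)\mu(dx)$.

**Lemma A2.** *There is a constant $K_0\ge1$ such that, in equilibrium and for all $L\ge1$ and $K>0$,*

$$\Pr\big(b_w(x_L)>K\nu_w\big)\le K_0(m/K)^{1/\alpha'} .$$

*Proof.* For a nonzero scalar function $f\ge0$ we have $\Theta(f)^{1/\alpha'}=\|f\|_\alpha^{\alpha-1}$. Dividing (A2) by this quantity and integrating gives

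$$\|P_1f\|_\alpha\le e^{-\beta(1-\eta)/\alpha}\|f\|_\alpha+\frac{4\beta}\eta\int_0^1J(P_tf)\,dt .$$

Hölder's inequality and (A1) give $\sum_y\|\chi_yg\|_\alpha\le e^{C_1/\alpha'}\|g\|_\alpha$ for every $g$.

Let $S_k=\sum_{|w|=k}\|b_w\|_\alpha$. Since $\sum_{|w|=k}b_w=1$ and $J(1)\le m^{1/\alpha'}$,

$$S_{k+1}\le\theta^{1/\alpha}S_k+O(m^{1/\alpha'}),\qquad S_0=1 .$$

Thus $S_L\le K_0m^{1/\alpha'}$. Finally, $\mu(b_w>K\nu_w)\le1/K$, so Hölder's inequality bounds the probability by $S_LK^{-1/\alpha'}$. ∎

Fix $L$ and define

$$\mathcal K:L^2(\mu)\to\bigoplus_{w\in O^L}L^2(\mu),\qquad(\mathcal Kf)_w=\frac{A_wf}{\sqrt{b_w+r_w}} .$$

This is a contraction, because $(A_wf)^2\le b_wA_w(f^2)$ and $\sum_wA_w=P_L$.

**Lemma A3.** *There is a constant $K_0'$ such that all orthonormal $u_1,\dots,u_n\in L^2(\mu)$ satisfy*

$$\Big(\frac1n\sum_{i=1}^n\|\mathcal Ku_i\|^2\Big)^\alpha\le\theta^L+K_0'\,r_0^{-L}(m/n)^{1/\alpha'} . \tag{A3}$$

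*Proof.* By density and orthonormalization, we may assume that $u=(u_1,\dots,u_n)^\top$ is bounded. Let

$$F=|u|^{-2/\alpha'}uu^\top,$$

with $F=0$ where $u=0$. Then $F^\alpha=uu^\top$, $\int F^\alpha d\mu=I$, and $\operatorname{tr}F=|u|^{2/\alpha}$. Define

$$Z_k=\sum_{|w|=k}r_w^{1-\alpha}\|A_wF\|_\alpha^\alpha,\qquad Z_0=n .$$

*Upper bound on $Z_L$.* The function $z^\alpha$ is operator convex on $[0,\infty)$ for $1\le\alpha\le2$.[25] For $|w|=k$, the operator $P_tA_w$ is given by a sub-probability kernel dominated by $P_{t+k}$. Jensen's inequality gives

$$(P_tA_wF)^\alpha\preceq P_{t+k}(F^\alpha),$$

so that $\Theta(P_tA_wF)\le1$. Also, by Hölder's inequality and contractivity in $L^\alpha$,

$$\sum_{|w|=k}J(P_tA_wF)=J(P_{t+k}F)\le m^{1/\alpha'}n^{1/\alpha}.$$

Integrate (A2) over one lag, and use (A1) and $r_w^{1-\alpha}\le r_0^{-k}$. This yields

$$Z_{k+1}\le\theta Z_k+O\big(r_0^{-k}m^{1/\alpha'}n^{1/\alpha}\big).$$

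Hence $Z_L/n$ is at most the right side of (A3).

*Lower bound on $Z_L$.* Fix $w\in O^L$ and a point of $\Omega$. There $A_w$ is integration against a measure of mass $b_w$. For a unit vector $e$, the Cauchy–Schwarz and Hölder inequalities give

$$(e\cdot A_wu)^2\le\big(e^\top(A_wF)e\big)\,A_w\big(|u|^{2/\alpha'}\big)\le\big(\operatorname{tr}(A_wF)^\alpha\big)^{1/\alpha}\big(A_w|u|^2\big)^{1/\alpha'}b_w^{1/\alpha}.$$

Since $b_w+r_w\ge b_w^{1/\alpha}r_w^{1/\alpha'}$, it follows that

$$\frac{|A_wu|^2}{b_w+r_w}\le\big(r_w^{1-\alpha}\operatorname{tr}(A_wF)^\alpha\big)^{1/\alpha}\big(A_w|u|^2\big)^{1/\alpha'} .$$

Integrating, summing over $w$, and applying Hölder's inequality gives $\sum_i\|\mathcal Ku_i\|^2\le Z_L^{1/\alpha}n^{1/\alpha'}$. This proves (A3). ∎

## APPENDIX B: PROOF OF THEOREM 1

Let $X=2mT/\varepsilon\ge2$. For a finite family $\mathbf G=(G_w)$ of operators on $L^2(\mu)$, define

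$$\|\mathbf G\|_*=\sup_{\|f\|_2\le1}\sum_w\|G_wf\|_2 .$$

The product of two families consists of all compositions, indexed by concatenated words. The norm $\|\cdot\|_*$ is submultiplicative for this product.

**Step 1: one block.** Set

$$K=m(4TK_0/\varepsilon^2)^{\alpha'},\qquad \delta=\frac1{X\sqrt{K+1}} .$$

Choose $L=O(\ln X)$, and then $n=X^{O(1)}$, so that the right side of (A3) is at most $\delta^{2\alpha}$.

Let $Q_0$ be the spectral projection of $\mathcal K^*\mathcal K$ onto $(\delta^2,\infty)$. By Lemma A3 its rank is less than $n$. Moreover, $\|\mathcal K(I-Q_0)\|\le\delta$.

For $w\in O^L$, define

$$\tilde A_w=\mathbf 1_{\{b_w\le K\nu_w\}}A_w,\qquad E_w=\tilde A_w(I-Q_0).$$

Then

$$\sum_w\|\tilde A_wf\|_2\le\sum_w\sqrt{K\nu_w+r_w}\,\|(\mathcal Kf)_w\|_2\le\sqrt{K+1}\,\|\mathcal Kf\| . \tag{B1}$$

In particular, $\|\mathbf E\|_*\le1/X\le1/2$.

**Step 2: a bound for all powers.** Let $W_0^2$ be the sum of the squares of an orthonormal basis of the range of $Q_0$. Then $\|Q_0g\|_2\le\int W_0|g|\,d\mu$ and $\|W_0\|_2\le\sqrt n$.

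Take $\|f\|_2\le1$. For words $u$ made of $i$ blocks, let $\tilde A_u$ be the product of the block operators, and put $z_i=\sum_u\|\tilde A_uf\|_2$. Positivity gives $\sum_u|\tilde A_uf|\le P_{iL}|f|$, so

$$\sum_u\|Q_0\tilde A_uf\|_2\le\int W_0\,P_{iL}|f|\,d\mu\le\sqrt n .$$

Writing $\tilde A_w=E_w+\tilde A_wQ_0$ and using (B1), we obtain $z_{i+1}\le z_i/2+\sqrt{(K+1)n}$. Therefore

$$\|\tilde{\mathbf A}^i\|_*\le K_1:=2\sqrt{(K+1)n}=X^{O(1)}\qquad(i\ge0). \tag{B2}$$

**Step 3: finite rank.** Choose an integer $j=O(1)$ with $2TK_1^2X^{-j}\le\varepsilon/2$, and put $\ell=jL$. Define the family

$$\mathbf B=\tilde{\mathbf A}^j-\mathbf E^j,$$

indexed by $v\in O^\ell$. Each difference $\tilde A_w-E_w$ has rank at most $n$, so telescoping gives $\operatorname{rank}B_v\le jn$.

Expand $\mathbf B^i$ for $i\le T$. A term with $h$ factors $\mathbf E^j$ contains at most $h+1$ runs of powers of $\tilde{\mathbf A}$. By (B2),

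$$\|\mathbf B^i-\tilde{\mathbf A}^{ij}\|_*\le K_1\big[(1+K_1X^{-j})^i-1\big]\le2TK_1^2X^{-j}\le\varepsilon/2 . \tag{B3}$$

**Step 4: the error.** Write a word of length $k\le T$ as $w=v_1\dots v_iu$, with $|v_h|=\ell$ and $|u|<\ell$. Define

$$q(w)=\int A_uB_{v_i}\cdots B_{v_1}f_0\,d\mu,\qquad\tilde p(w)=\int A_u\tilde A_{v_i}\cdots\tilde A_{v_1}f_0\,d\mu .$$

For every $g$ we have $\sum_u|\int A_ug\,d\mu|\le\|g\|_2$, where the sum is over words of one fixed length. Hence (B3) gives

$$\sum_w|q(w)-\tilde p(w)|\le\tfrac\varepsilon2\|f_0\|_2 .$$

Next, $\tilde p\le p$. The total difference is the probability that one of the first $ij\le T$ blocks violates the inequality defining $\tilde A$. In equilibrium, Lemma A2 bounds this probability by $TK_0(m/K)^{1/\alpha'}=\varepsilon^2/4$. Under the initial density $f_0$ it is at most $\frac\varepsilon2\|f_0\|_2$, by the Cauchy–Schwarz inequality. This proves (4).

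**Step 5: the OOM.** Let $\mathcal V$ be spanned by the ranges of all $B_v^*$ and by the functions $A_u^*1$ with $|u|<\ell$. Let $Q$ be the orthogonal projection onto $\mathcal V$. Then

$$\dim\mathcal V\le N^\ell(jn+1),\qquad B_v=B_vQ,\qquad\int A_uf\,d\mu=\int A_uQf\,d\mu .$$

Take as state space the direct sum of copies of $\mathcal V$ indexed by the words $u$ with $|u|<\ell$. The operator for the symbol $y$ acts by

$$(u,f)\mapsto\begin{cases}(uy,f),&|u|<\ell-1,\\(\emptyset,QB_{uy}f),&|u|=\ell-1.\end{cases}$$

The initial state is $(\emptyset,Qf_0)$, and the evaluation functional is $(u,f)\mapsto\int A_uf\,d\mu$. This OOM produces $q$, and only its initial state depends on $f_0$. Its dimension is at most $N^{2\ell}(jn+1)=X^{O(1)}$. ∎

## APPENDIX C: PROOF OF THEOREM 2

The following lemma is an application of Yatracos' minimum distance method.[21]

**Lemma C1.** *Let $\mathcal F$ be a family of probability vectors on $O^T$, each within $\varepsilon$ in $\ell_1$ of an OOM of dimension at most $D$. There is an estimator $\hat p\in\mathcal F$ based on $S$ independent samples such that, for all $p\in\mathcal F$,*

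$$\mathbb E\|\hat p-p\|_1\le4\varepsilon+c_0D\sqrt{N\ln(T+2)/S},$$

*where $c_0$ is an absolute constant.*

*Proof.* Let $\mathcal A$ consist of the sets $\{w\in O^T:q(w)>q'(w)\}$, where $q$ and $q'$ are OOMs of dimension $D$. Smaller OOMs are included by padding with zeros. Write $\|\xi\|_{\mathcal A}=\sup_{A\in\mathcal A}|\xi(A)|$.

For each $w$, the difference $q(w)-q'(w)$ is a polynomial of degree $T+2$ in $2(ND^2+2D)$ parameters. Sets defined by the sign of a degree-$d$ polynomial in $k$ parameters have Vapnik–Chervonenkis dimension $O(k\ln(d+1))$.[22] A class of dimension $V$ satisfies $\mathbb E\|p_{\rm emp}-p\|_{\mathcal A}=O(\sqrt{V/S})$, where $p_{\rm emp}$ is the empirical law.[21]

Let $\hat p\in\mathcal F$ minimize $\|\hat p-p_{\rm emp}\|_{\mathcal A}$ up to $1/S$. Then

$$\|\hat p-p\|_{\mathcal A}\le2\|p_{\rm emp}-p\|_{\mathcal A}+1/S .$$

Let $q$ and $\hat q$ approximate $p$ and $\hat p$, and put $A=\{q>\hat q\}$. Then

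$$\|p-\hat p\|_1\le\sum_w(2\cdot\mathbf 1_A-1)(q-\hat q)+2\varepsilon\le2(p-\hat p)(A)+4\varepsilon .$$

Combining these estimates proves the lemma. ∎

Theorem 2 follows by applying Theorem 1 with accuracy $\varepsilon/8$, and then Lemma C1 to the equilibrium laws of the class. ∎

## APPENDIX D: PROOF OF THEOREM 3

We use the models of Subsection V B. With an absolute constant $c_*$ determined in Step 1, put

$$h=\tau+\rho\big(2\ln(1+\tau/\rho)+c_*\big),\qquad g=\rho\ln M\Big(1-\frac{20\rho}{e^{\tau/5}-1}\Big)-h .$$

We need parameters with $\tau>4s$ and $g>0$.

- If $s<C/4$, fix $\tau\in(4s,C)$ and set $\rho=C/\ln M$. Then $g\to C-\tau>0$ as $M\to\infty$. Fix a large $M$, and let $N=M+1$.
- For partitions, take $\rho=1$, $M=N$, and $\tau=\ln N-3\ln\ln N$. Then $\tau>4s$ and $g=\ln\ln N-O(1)>0$ for large $N$.

Let $n=\lceil e^{gT/2}\rceil$. For large $T$, choose an $n$-sheeted cover with $\kappa_2\ge\max\{1/5,s/\tau\}$.

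Draw the tile labels independently and uniformly, and let $p$ be the resulting law on $O^T$. Let $\hat p$ be an estimated probability vector based on $S\le e^{gT/4}$ trajectories.

Generate one further trajectory, with output $U$. Let $I=\{t_1<\dots<t_k\}\subset\{1,\dots,T\}$ be its non-blank positions, and let $z_1,\dots,z_k$ be the tiles occupied there. Write $\pi(I)$ for the probability of the pattern $I$. All limits below refer to $T\to\infty$.

**Step 1: the true law gives $U$ large weight.** We claim that, with probability $1-o(1)$,

$$p(U)\ge\pi(I)\,n^{-1}e^{-hT-o(T)} . \tag{D1}$$

Lift the hidden path to a Brownian motion $B$ on $\mathbb H^2$, and define $\gamma_i\in\Gamma$ by $B_{t_i\tau}\in\gamma_i\mathcal D$. Put

$$g_i=\gamma_{i-1}^{-1}\gamma_i,\qquad R_i=d(B_{t_{i-1}\tau},B_{t_i\tau}).$$

Fix $o\in\mathcal D$ and write $|\gamma|=d(o,\gamma o)$. Then $|g_i|\le R_i+2\operatorname{diam}\mathcal D$.

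Comparing areas shows that $O(e^R)$ elements of $\Gamma$ have $|\gamma|\le R$. Hence

$$\zeta(\gamma)=c_1e^{-|\gamma|}(1+|\gamma|)^{-2}$$

satisfies $\sum_\gamma\zeta(\gamma)\le1$ for some absolute constant $c_1>0$.

The code $\xi=(z_1,g_2,\dots,g_k)$ determines all the tiles $z_i$. Given $I$, the weights $n^{-1}\prod_i\zeta(g_i)$ sum to at most one over all codes. Thus, with probability at least $1-1/T$,

$$p(U)\ge\pi(I)\Pr(\xi\mid I)\ge\frac{\pi(I)}{nT}\prod_{i=2}^k\zeta(g_i).$$

The radial function $\phi(R)=2\ln\cosh(R/2)$ satisfies

$$\Delta\phi=\phi''+\coth(R)\,\phi'=1,\qquad R\le\phi(R)+2\ln2 .$$

Dynkin's formula and Fatou's lemma give $\mathbb E\,d(B_0,B_t)\le t+2\ln2$.

Continue the observations beyond $T$. The gaps $t_i-t_{i-1}$ are independent geometric variables with mean $1/\rho$. By homogeneity of $\mathbb H^2$, the $R_i$ are independent and identically distributed. Their law does not depend on the cover, and their mean is at most $\tau/\rho+2\ln2$.

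Finally, $k/T\to\rho$ and $-\ln\zeta(g_i)\le R_i+2\ln(1+R_i)+O(1)$. The law of large numbers and Jensen's inequality now give (D1) for a suitable $c_*$.

**Step 2: the estimate gives $U$ small weight.** Let $k'$ be the number of distinct tiles among $z_1,\dots,z_k$.

The spectral gap bounds the probability of occupying the same tile at two times $t$ lags apart by $1/n+e^{-t\tau/5}$. The expected number of pairs $i<j$ with $z_i=z_j$ is therefore at most

$$\frac{\rho^2T}{e^{\tau/5}-1}+\frac{T^2}n .$$

Since $k'$ is at least $k$ minus this number of pairs, Markov's inequality shows that, with probability at least $0.95-o(1)$,

$$k'\ln M\ge(g+h)T-o(T). \tag{D2}$$

Let $\mathcal E$ be the event that no $z_i$ is occupied by a training trajectory at a sampling time. Then $\Pr(\mathcal E)\ge1-ST^2/n=1-o(1)$.

Condition on all hidden paths, all blank patterns, the labels of the training tiles, and any randomness of the estimator. This fixes $\hat p$. On $\mathcal E$, the word $U$ is then uniform over $M^{k'}$ words with pattern $I$. Since $I$ is independent of $\hat p$,

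$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{M^{k'}\hat p(U)}{\pi(I)}\Big]\le\mathbb E\Big[\frac{\hat p(\text{words with pattern }I)}{\pi(I)}\Big]\le1 .$$

Hence, with probability $1-o(1)$,

$$\hat p(U)\le T\pi(I)M^{-k'} . \tag{D3}$$

**Step 3: conclusion.** By (D1)–(D3), we have $\hat p(U)/p(U)\le e^{-gT/2+o(T)}$ with probability at least $0.95-o(1)$. Consequently,

$$\mathbb E\|\hat p-p\|_1=2\,\mathbb E\big(1-\hat p(U)/p(U)\big)_+\ge1.9-o(1).$$

This is an average over labelings, so some labeling has expected error at least $3/2$. This proves (a) for every $c\le g/4$.

Suppose now that every member of $\mathcal F_T$ is within $1/4$ of an OOM of dimension at most $D$. Lemma C1 with $S=\lfloor e^{gT/4}\rfloor$ gives

$$\frac32\le1+c_0D\sqrt{N\ln(T+2)/S}.$$

Thus $D>e^{gT/10}$ for large $T$. Both (a) and (b) hold with $c=g/10$. ∎

## APPENDIX E: PROOF OF PROPOSITION 4

Apply Theorem 3 with capacity $C$ and any positive $s'<C/4$. Let $p'$ be the word probabilities of a model as in part (b).

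Modify its dynamics by redrawing the state from $\mu$ at rate $s/\tau$. The new process is reversible and has $\kappa_2\tau\ge s$. Let $p$ be its equilibrium word probabilities, and let $\lambda=e^{-s}$ be the probability of no redraw during one lag.

Consider the formal series over nonempty words, multiplied by concatenation,

$$\mathbf p=\sum_wp(w)\,w,\qquad\mathbf h=\sum_w\lambda^{|w|-1}p'(w)\,w .$$

Splitting a trajectory at the redraws gives $\mathbf p=\sum_{j\ge1}(1-\lambda)^{j-1}\mathbf h^j$. Inverting this relation,

$$\mathbf h=\sum_{j\ge1}(\lambda-1)^{j-1}\mathbf p^j . \tag{E1}$$

Suppose that a $D$-dimensional OOM $q$ satisfies (4) with $\varepsilon=(\lambda/6)^T$. Substitute $q$ for $p$ in (E1). The total weight of $|q|$ at each length is at most $2$, so the $\ell_1$ error at length $T$ is at most

$$\sum_{j=1}^T\binom{T-1}{j-1}j\,2^{j-1}\varepsilon\le T3^{T-1}\varepsilon .$$

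Put $\mathbf G=I+(\lambda-1)\boldsymbol\sigma\boldsymbol\omega$. After division by $\lambda^{T-1}$, the resulting approximation to $p'(y_1\dots y_T)$ is

$$\boldsymbol\omega\,\boldsymbol\Xi^{(y_1)}\big(\lambda^{-1}\mathbf G\boldsymbol\Xi^{(y_2)}\big)\cdots\big(\lambda^{-1}\mathbf G\boldsymbol\Xi^{(y_T)}\big)\boldsymbol\sigma .$$

This is an OOM of dimension $D+1$, in which one extra coordinate handles the first symbol. Its $\ell_1$ error is at most $T(3/\lambda)^{T-1}\varepsilon\le1/6$.

Theorem 3(b) gives $D+1>e^{cT}$. The proposition follows with $\varepsilon_*=\lambda/6$ and $c'=c/(2\ln(6/\lambda))$. ∎

## REFERENCES

1. H. Wu, J.-H. Prinz, and F. Noé, J. Chem. Phys. **143**, 144101 (2015).
2. F. Noé, H. Wu, J.-H. Prinz, and N. Plattner, J. Chem. Phys. **139**, 184114 (2013).
3. H. Jaeger, Neural Comput. **12**, 1371 (2000).
4. D. Hsu, S. M. Kakade, and T. Zhang, J. Comput. Syst. Sci. **78**, 1460 (2012).
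5. S. M. Siddiqi, B. Boots, and G. J. Gordon, "Reduced-rank hidden Markov models," arXiv:0910.0902.
6. H. Wu and F. Noé, "Spectral learning of dynamic systems from nonequilibrium data," arXiv:1609.00932.
7. W. Anyszka, "Towards an approximation theory of observable operator models," arXiv:2404.12070.
8. I. Csiszár and J. Körner, *Information Theory*, 2nd ed. (Cambridge University Press, 2011).
9. M. Sarich, F. Noé, and C. Schütte, Multiscale Model. Simul. **8**, 1154 (2010).
10. I. Kontoyiannis and S. P. Meyn, "Approximating a diffusion by a finite-state hidden Markov model," arXiv:0906.0259.
11. V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," arXiv:1612.02526.
12. F. Ledrappier, Israel J. Math. **71**, 275 (1990).
13. P. Cattiaux, A. Guillin, and C. Roberto, "Poincaré inequality and the $L^p$ convergence of semi-groups," arXiv:1003.0784.
14. S. Beigi, N. Datta, and C. Rouzé, Commun. Math. Phys. **376**, 753 (2020).
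15. A. Garg, T. Kathuria, and N. Srivastava, "Scalar Poincaré implies matrix Poincaré," arXiv:2006.09567.
16. B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS* (2011).
17. S. Tatikonda and S. Mitter, IEEE Trans. Autom. Control **49**, 1056 (2004).
18. S. W. P. Kim and A. Lamacraft, "The planted directed polymer: inferring a random walk from noisy images," arXiv:2404.07263.
19. F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, "Measurement-induced phase transition in state estimation of chaotic systems and the directed polymer," arXiv:2501.00547.
20. R. van Handel, "On the exchange of intersection and supremum of σ-fields in filtering theory," arXiv:1009.0507.
21. L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation* (Springer, 2001).
22. M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations* (Cambridge University Press, 1999), Chap. 8.
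23. M. Magee, D. Puder, and R. van Handel, "Strong convergence of uniformly random permutation representations of surface groups," arXiv:2504.08988.
24. A. Strohmaier and V. Uski, Commun. Math. Phys. **317**, 827 (2013).
25. R. Bhatia, *Matrix Analysis* (Springer, 1997), Chap. V.
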